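# Local minima and tractability in partially separable optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex problems made of many small semialgebraic blocks that are tied together by a fixed number of constraints. We ask when they can be solved globally in time polynomial in the input size and $\log(1/\epsilon)$, where constraints may be violated by $\epsilon$ and a bound on the $\epsilon$-feasible points is given. We prove that this is possible if no linear combination of the functions describing a block has two strict local minimizers. When one of these functions is strictly convex, the condition is exact: if it fails, the problem is NP-hard for some fixed number of constraints. For compact blocks with such a function, the condition is equivalent to hidden convexity of all problems with one constraint. For unbounded blocks it reaches further, and covers all cubic polynomials. We list the spaces of polynomials on $\mathbb R^d$ that contain the quadratics and satisfy it, and we give an application to cubic decision rules in robust optimization.

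**Keywords:** complexity dichotomy, hidden convexity, partially separable functions, cubic optimization, robust optimization

**JEL classification:** C61

## 1 Introduction

This paper locates the border between tractable and intractable problems of the form

$$
(P)\qquad
\begin{aligned}
\min\ &\sum_{j=1}^N\big(\alpha_{0j}^Tx_{[j]}+\beta_{0j}^Tf_j(x_{[j]})\big)\\
\text{s.t. }&\sum_{j=1}^N\big(\alpha_{lj}^Tx_{[j]}+\beta_{lj}^Tf_j(x_{[j]})\big)\le\rho_l\quad(l=1,\dots,m),\qquad x_{[j]}\in D_j .
\end{aligned}
$$

The sets $D_j\subseteq\mathbb R^d$ are closed, the maps $f_j:\mathbb R^d\to\mathbb R^k$ are continuous, and both are semialgebraic. The coefficients have arbitrary signs. The number $N$ of blocks is large, while $m$ and the dimensions and degrees of the individual blocks are fixed.

Ben-Tal, den Hertog and Laurent [6] studied the case $D_j=\mathbb R^d$, $k=1$. For convex $f_j$ they found exact convex relaxations when there is one constraint, and under additional conditions when there are more. Further conditions for exactness appear in [10], [16], [21], and estimates of the duality gap in [2], [12]. For quadratic problems, tractability survives the loss of exactness: any fixed number of constraints can be handled in polynomial time ([4], [14], [7]). On the other hand, separable quadratic problems with bounds on the variables are NP-hard ([20], [17]), and so is the optimization of a general cubic on a sphere [18]. Complexity classifications have been studied for an unlimited number of constraints [9], and in terms of sparsity patterns [11]. We know of no classification of the functions for which $(P)$ is tractable.

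The answer turns out to depend on a single block. Call the block $(D,f)$ *unimodal* if

$$
\text{no function }\ \alpha^Tx+\beta^Tf(x)\ \text{ has two strict local minimizers on }D .
$$

Our main result is the following dichotomy. It refers to solutions that are feasible and optimal up to $\epsilon$, computed in time polynomial in the input size and $\log(1/\epsilon)$, given a bound on the $\epsilon$-feasible points.

- If all blocks are unimodal, then $(P)$ is solvable in polynomial time for every fixed $m$ (Theorem 2.2).
- If a block is not unimodal and some component of $f$ is strictly convex, then $(P)$ with copies of this block is NP-hard for $m=4(d+k)+3$ (Theorem 4.1).

The strict convexity assumption holds, for example, whenever the problem class allows terms $\|x_{[j]}\|^2$.

For compact blocks satisfying this assumption, unimodality is equivalent to exactness of the convex relaxation for all problems with one constraint, and otherwise one constraint already gives NP-hardness. In that setting, hidden convexity with one constraint decides tractability with any fixed number of constraints. Unbounded blocks are different. Every block of cubic polynomials on $\mathbb R^d$ is unimodal, although its convex relaxation can have an infinite gap.

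The method is as follows. We replace the global minimizers of the Lagrangian, on which convex relaxations rest, by its *local* minimizers. After a small explicit perturbation, all but $2(m+1)$ blocks of a solution are strict local minimizers of their part of the Lagrangian. For unimodal blocks they are therefore functions of the multipliers, and what remains is a problem in a fixed number of variables. For the converse, we use geometrically decreasing weights to force arbitrarily many blocks into two local wells with a fixed number of constraints. The wells need not contain the global minimum.

Section 2 gives the algorithm, an extension that includes a dense quadratic block of any size, the link with hidden convexity, and an explicit classification for polynomials. Section 3 treats decision rules in robust optimization. The hardness results are in Section 4, which ends with a summary in Table 1.

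## 2 Partially separable problems with unimodal blocks

Put $s=d+k$ and $X_j=\{(x,f_j(x)):x\in D_j\}\subseteq\mathbb R^s$. We also call this closed semialgebraic set a block. Problem $(P)$ becomes

$$
\min\ \sum_j a_{0j}^Tw_j\quad\text{s.t.}\quad\sum_j a_{lj}^Tw_j\le\rho_l\ \ (l=1,\dots,m),\qquad w_j\in X_j. \tag{1}
$$

Its *convex relaxation* is obtained by replacing $X_j$ with $\operatorname{conv}X_j$. As in [6], a solution of the relaxation with all $w_j\in X_j$ is called an *E-solution*.

**Definition 2.1.** A block $X$ is *unimodal* if every linear function has at most one strict local minimizer on $X$. It has *format at most $F$* if $s\le F$ and $X$ is given by a Boolean combination of at most $F$ polynomial inequalities, of degree at most $F$ and with rational coefficients.

**Definition 2.2.** A point of $X_1\times\dots\times X_N$ is *$\epsilon$-feasible* if it violates each constraint by at most $\epsilon$. An instance of (1) consists of the blocks, rational data, a rational $\epsilon\in(0,1]$, and an integer $R\ge1$ such that all $\epsilon$-feasible points satisfy $\|w_j\|\le R$ for all $j$. To *solve* it means either to report correctly that (1) is infeasible, or to return an $\epsilon$-feasible point with algebraic coordinates whose objective value is at most the optimal value plus $\epsilon$.

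Running times are measured in the bit size of the instance. This is essentially the notion of solution used for quadratic problems in [7].

The following assumption is needed for the converse results, but not for the algorithm.

**Assumption 1.** Some component $\phi$ of $f$ is strictly convex on $\mathbb R^d$.

It implies that no three points of $X$ are collinear. It also implies that each point of $X$ is the only zero on $X$ of some affine function that is nonnegative on $X$: subtract from $\phi$ a supporting affine function.

**Example 2.1.** The following blocks are unimodal.

(i) $D=\mathbb R^d$, $k=1$ and $f$ convex, as in [6]. Each $\alpha^Tx+\beta f(x)$ is convex or concave.

(ii) $D=\mathbb R^d$, and $f$ any list of polynomials of degree at most three. Two strict local minimizers would give a univariate cubic with two strict local minimizers. See [1] for a detailed study of local minima of cubics.

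(iii) $D$ a sphere centered at the origin or the rotation group $SO(3)$, and $f(x)=\|x\|^2$. A linear function of a rotation is a quadratic form in a unit quaternion, and such a form has at most one antipodal pair of strict local minimizers.

The block $D=[0,1]$, $f(t)=t^2$ is not unimodal, as $t-t^2$ shows.

### 2.1 Basic properties of blocks

We use standard facts on semialgebraic sets [8].

- Sets defined by first-order formulas are semialgebraic, semialgebraic selections exist, and semialgebraic maps do not increase dimension.
- A semialgebraic set is a finite union of $C^1$ manifolds, on each of which a given semialgebraic map is $C^1$.
- Univariate semialgebraic functions, and continuous ones on $\mathbb R^d$, grow at most polynomially at infinity.
- If $g,h$ are continuous and semialgebraic on a compact set and $g$ vanishes wherever $h$ does, then $|g|^\kappa\le C|h|$ for some positive integers $\kappa,C$ (the Łojasiewicz inequality).
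- A nonempty semialgebraic set defined over $\mathbb Q$ contains a point with algebraic coordinates.

We also use two algorithms that take polynomial time *when the total number of variables is fixed* [5]. The first eliminates quantifiers, with output degrees bounded in terms of the input degrees and the number of variables. The second lists all realizable sign patterns of a family of polynomials, with an algebraic sample point for each. In both, the number of polynomials and their degrees may grow with the input.

**Lemma 2.1.** *Let $U_1,U_2\subseteq X$ be disjoint, nonempty and compact. Suppose that, for $i=1,2$, all minimizers of $\lambda^Tw$ over $U_i$ lie in the interior of $U_i$ relative to $X$. Then $X$ is not unimodal.*

*Proof.* By compactness the hypothesis persists when $\lambda$ is changed slightly. The concave functions $\lambda\mapsto\min_{U_i}\lambda^Tw$ are differentiable almost everywhere, and differentiability implies that the minimizer is unique. A suitable nearby $\lambda$ thus has a strict local minimizer in each $U_i$. $\square$

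**Definition 2.3.** Let $\lambda\in\mathbb R^s$ and $w\in X$. The point $w$ is *stationary* for $\lambda$ if, for some $K>0$,

$$
\lambda^T(y-w)+K\|y-w\|^2\ge0\qquad\text{for all }y\in X. \tag{2}
$$

It is a *saddle* for $\lambda$ if there is $u\in\mathbb R^s$ with the following property. For every $\eta>0$ and all real $t$ sufficiently close to $0$, some $y\in X$ satisfies

$$
\|y-w-tu\|\le\eta|t|,\qquad\lambda^T(y-w)\le-t^2. \tag{3}
$$

The set $\Sigma(X)$ consists of those $\lambda$ that have a stationary point which is neither a strict local minimizer nor a saddle.

It suffices to check (2) for $y$ near $w$, since one can then increase $K$. Note that (3) is required for both signs of $t$.

The next result is in the spirit of the genericity theorems of [13]. We give a direct proof.

**Proposition 2.1.** *The set $\Sigma(X)$ is semialgebraic and has dimension at most $s-1$.*

*Proof.* The definition is a first-order form, so $\Sigma(X)$ is semialgebraic. Suppose it has an interior point. By semialgebraic selection there are an open ball $U$, a $C^1$ map $w:U\to X$ and a constant $K$ such that $w(\lambda)$ satisfies (2), and is neither a strict local minimizer nor a saddle for $\lambda$.

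Insert $y=w(\lambda')$ in (2) and differentiate at $\lambda'=\lambda$. This gives $\lambda^Tw'(\lambda)=0$, where $w'$ is the Jacobian. Hence $h(\lambda)=\lambda^Tw(\lambda)$ has gradient $w(\lambda)$ and Hessian $w'(\lambda)$.

If this Hessian is not negative semidefinite at some $\lambda$, choose $v$ with $v^Tw'(\lambda)v=3$. The curve $y(t)=w(\lambda+tv)$ satisfies

$$
\frac{d}{dt}\lambda^Ty(t)=\lambda^Tw'(\lambda+tv)v=-t\,v^Tw'(\lambda+tv)v .
$$

Thus $\lambda^T(y(t)-y(0))=-\tfrac32t^2+o(t^2)$, and $w(\lambda)$ is a saddle. This was excluded, so $h$ is concave on $U$.

Fix $\bar\lambda\in U$ and let $\bar w=w(\bar\lambda)$. The map $\lambda\mapsto w(\lambda)-(\lambda-\bar\lambda)/(2K)$ has a negative definite Jacobian, so its image contains a neighborhood of $\bar w$. Every $y\in X$ near $\bar w$ can therefore be written as $y=w(\lambda)+e$ with $\bar\lambda=\lambda+2Ke$. By (2) and concavity,

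$$
\begin{aligned}
\bar\lambda^Ty&=\bar\lambda^Tw(\lambda)+\lambda^Te+2K\|e\|^2\\
&\ge h(\lambda)+\nabla h(\lambda)^T(\bar\lambda-\lambda)+K\|e\|^2\ \ge\ \bar\lambda^T\bar w+K\|e\|^2 .
\end{aligned}
$$

If $e=0$, then $\lambda=\bar\lambda$ and $y=\bar w$. So $\bar w$ is a strict local minimizer, a contradiction. $\square$

### 2.2 The case of a fixed number of constraints

Fix $m$ and $F$, and let all blocks have format at most $F$. Treating a bound on the objective as one more constraint, we first consider a system of $p=m+1$ inequalities

$$
Aw:=\sum_jA_jw_j\le b,\qquad w_j\in X_j, \tag{4}
$$

with $\epsilon$ and $R$ as in Definition 2.2. For perturbations $c_j\in\mathbb R^s$ and multipliers $\mu\in\mathbb R^p$, write

$$
\lambda_j(\mu)=A_j^T\mu+c_j .
$$

**Lemma 2.2.** *In polynomial time one can find rational $c_j$ with $\|c_j\|\le\epsilon^2/(64NR)$ such that, for every $\mu\in\mathbb R^p$, at most $p$ indices $j$ have $\lambda_j(\mu)\in\Sigma(X_j)$.*

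*Proof.* For a set $I$ of $p+1$ indices, let $B_I$ be the set of $(c_j)_{j\in I}$ for which some $\mu$ has $\lambda_j(\mu)\in\Sigma(X_j)$ for all $j\in I$. It is a semialgebraic image of $\mathbb R^p\times\prod_{j\in I}\Sigma(X_j)$. Its dimension is at most $p+(p+1)(s-1)=(p+1)s-1$, so it has empty interior.

Compute a quantifier-free description of $B_I$, and let $Q_I$ be the product of the nonzero polynomials occurring in it. Then $Q_I$ vanishes on $B_I$, because a point of $B_I$ with $Q_I\ne0$ would be an interior point.

Now fix the coordinates of $c$ one at a time, so that no $Q_I$ becomes identically zero. At each step $Q_I$ excludes at most $\deg Q_I$ values. A grid of polynomially many small rational numbers therefore contains an admissible value. $\square$

The following theorem holds for arbitrary blocks. Its count of saddles uses the familiar second-order argument for knapsack problems; compare [17].

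**Theorem 2.1.** *Let $c$ be as in Lemma 2.2, and let (4) be feasible. Then there are an $(\epsilon/4)$-feasible point $\bar w$, a vector $\mu\in\mathbb R^p$ and a set $J$ with $|J|\le2p$ such that, for all $j\notin J$, the point $\bar w_j$ is a strict local minimizer of $\lambda_j(\mu)^Tw$ on $X_j$.*

*Proof.* Let $\bar w$ minimize

$$
\Phi(w)=\tfrac12\|(Aw-b)_+\|^2+\sum_jc_j^Tw_j
$$

over the compact set of $\epsilon$-feasible points, and put $\mu=(A\bar w-b)_+$. On this set the linear term has absolute value at most $\epsilon^2/64$. Comparison with a feasible point gives $\|\mu\|\le\epsilon/4$. Hence $\bar w$ is $(\epsilon/4)$-feasible, and it is a local minimizer of $\Phi$ on $\prod_jX_j$.

The gradient of $y\mapsto\frac12\|y_+\|^2$ is $1$-Lipschitz. Consequently all $w\in\prod_jX_j$ near $\bar w$ satisfy

$$
0\le\sum_j\lambda_j(\mu)^T(w_j-\bar w_j)+\tfrac12\|A(w-\bar w)\|^2. \tag{5}
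$$

Varying one block at a time shows that each $\bar w_j$ is stationary for $\lambda_j(\mu)$.

Suppose that $p+1$ of these points are saddles, with directions $u_j$. Choose $\tau_j$ with $\sum\tau_j^2=1$ and $\sum\tau_jA_ju_j=0$. Move these blocks as in (3), with parameters $\tau_jt$. The right-hand side of (5) is then at most

$$
-t^2+\tfrac12\eta^2t^2\Big(\sum_j\|A_j\|\Big)^2 .
$$

This is negative for small $\eta$ and small $t\neq0$. So there are at most $p$ saddles. Let $J$ consist of their indices and the at most $p$ indices with $\lambda_j(\mu)\in\Sigma(X_j)$. $\square$

For unimodal blocks, Theorem 2.1 leaves a fixed number of unknowns. However, these occur in a sum of about $N$ algebraic functions, whose degree can be exponential in $N$. We therefore approximate each summand by rational functions. The underlying idea, that $O(\log\log(1/\epsilon))$ arithmetic operations suffice for the roots of a polynomial of fixed degree, is due to Renegar [19].

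**Lemma 2.3.** *Fix $\Delta$. Given an integer $L\ge1$, one can compute in time polynomial in $L$ a list of quotients of polynomials in $\mathbb Z[a_0,\dots,a_\Delta]$ with the following property. If $\zeta$ is a real root of a nonzero real polynomial $P(t)=\sum a_it^i$ and $|\zeta|\le2^L$, then some member of the list has a nonzero denominator at $a$ and a value within $2^{-L}$ of $\zeta$.*

*Proof.* We prove this for complex roots, using Gaussian integer coefficients, and take real parts at the end. We use induction on $\Delta$. For $\Delta=0$ the empty list will do.

Let $\mathcal L'$ consist of $0$ and the list for $\Delta-1$ and $L+1$, applied to the coefficients of $P'$. Let $\delta$ be the smaller of $2^L$ and the distance from $\zeta$ to the zeros of $P'$. Some value $z_0$ from $\mathcal L'$ satisfies $|z_0-\zeta|\le\delta+2^{-L-1}$. If $\delta\le2^{-L-1}$, this value is accurate enough.

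Otherwise $|z_0-\zeta|\le2\delta$. Choose an integer $e$ with $2^e<\delta\le2^{e+1}$, so that $|e|\le L+1$. For some Gaussian integer $\gamma$ with $|\gamma|\le32\Delta+1$, the point

$$
z_1=z_0+2^e\gamma/(8\Delta)
$$

lies within $\delta/(8\Delta)$ of $\zeta$.

Any $z$ this close to $\zeta$ has distance at least $\delta/2$ from the zeros of $P'$. Factoring $P'$ shows that, for $y$ on the segment from $\zeta$ to $z$,

$$
|P'(y)/P'(z)-1|\le(1+2|z-\zeta|/\delta)^\Delta-1\le4\Delta|z-\zeta|/\delta=:\sigma(z).
$$

The Newton iterate $z^+=z-P(z)/P'(z)$ satisfies

$$
z^+-\zeta=\int_\zeta^z\big(1-P'(y)/P'(z)\big)\,dy .
$$

Hence $\sigma(z^+)\le\sigma(z)^2$. As $\sigma(z_1)\le1/2$, the error is at most $2^{-L}$ after $\lceil\log_2(2L)\rceil$ steps.

The new list consists of $\mathcal L'$ and the resulting expressions for all choices of $z_0,e,\gamma$. Write an iterate as $U/V$, and use $V^{\Delta}P'(U/V)$ as the next denominator. It is nonzero along the iteration just analyzed. Each step increases degrees and coefficient lengths by at most a constant factor. There are $O(\log L)$ steps and a fixed number of variables, so the computation takes polynomial time. $\square$

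**Theorem 2.2.** *For fixed $m$ and $F$, problem (1) with unimodal blocks of format at most $F$ can be solved in deterministic polynomial time. The blocks may differ from each other and are part of the input.*

*Proof.* We first give a procedure that returns an $\epsilon$-feasible point of (4) or correctly reports infeasibility. Compute $c$ as in Lemma 2.2. Choose a rational $\delta>0$ of polynomial size with $3\delta\sum_j\|A_j\|\le\epsilon/4$. Let $\hat w_j(\mu)$ be the strict local minimizer of $\lambda_j(\mu)^Tw$ on $X_j$, wherever there is one. It is unique by unimodality.

*Step 1: approximation.* For each coordinate of $\hat w_j$, compute a quantifier-free description of its graph. This involves polynomials $Q(\mu,t)$ of bounded degree. At every point $(\mu,t)$ of the graph, some $Q(\mu,\cdot)$ is a nonzero polynomial vanishing at $t$. Otherwise all signs would be locally constant in $t$, and the graph would contain a vertical interval.

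Apply Lemma 2.3 to these polynomials, with $2^L\ge\max(R,s/\delta)$, and combine the coordinates in all possible ways. We obtain a polynomial-size list of rational maps $\psi:\mathbb R^p\to\mathbb R^s$ for block $j$. Call $\psi$ *valid at $\mu$* if $\psi(\mu)$ and $\hat w_j(\mu)$ are both defined and lie within $\delta$ of each other. Whenever $\hat w_j(\mu)$ exists and has norm at most $R$, some member of the list is valid.

*Step 2: subdivision.* Compute quantifier-free descriptions of the sets on which these maps are valid, for all $j$. List the realizable sign patterns of all the polynomials in $\mu$ so obtained. Each pattern determines which maps are valid. For each pattern, choose a valid map $\psi_j$ for every block that has one.

*Step 3: search.* Consider each pattern, and each set $J$ of at most $2p$ indices that includes all blocks without a valid map. Test whether there exist $\mu$ with that pattern and $w_j\in X_j$ $(j\in J)$ such that

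$$
\sum_{j\in J}A_jw_j+\sum_{j\notin J}A_j\psi_j(\mu)\le b+\tfrac\epsilon2\mathbf 1. \tag{6}
$$

Multiply by the product of the squared denominators. The result is a system of polynomial size and degree in at most $p+2ps$ variables. There are polynomially many tests, and each takes polynomial time.

If (4) is feasible, Theorem 2.1 and the choice of $\delta$ show that some test succeeds. Conversely, suppose a test succeeds. Approximate each vector $w_j$ or $\psi_j(\mu)$ in (6) to within $\delta$ by a rational vector. There is a point of $X_j$ within $2\delta$ of that vector, and we can compute one. Each block moves by at most $3\delta$, so the resulting point is $(3\epsilon/4)$-feasible.

Finally, we solve (1) by bisection on the objective bound, running the procedure with tolerance $\epsilon/2$. Feasible points have objective values in $[-B,B]$, where $B=R\sum_j\|a_{0j}\|_1$. If the procedure reports infeasibility for the bound $B$, then (1) is infeasible. Otherwise we maintain a lower bound on the optimal value and an objective bound for which a point has been returned. We stop when they differ by at most $\epsilon/2$. $\square$

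By Example 2.1(i), Theorem 2.2 applies to the model of [6] with convex semialgebraic functions of bounded format. Any fixed number of constraints is allowed, with no condition on their coefficients or multipliers.

#### Extension to linking variables and a dense quadratic block

Let $\xi$ be an additional vector of variables, of arbitrary dimension. Put $z=Q(\xi)\in\mathbb R^r$, where the components of $Q$ are rational polynomials of degree at most two. Consider

$$
\min\ b_0(z)+\sum_ja_{0j}(z)^Tw_j\quad\text{s.t.}\quad b_l(z)+\sum_ja_{lj}(z)^Tw_j\le0\ \ (l=1,\dots,m),\quad w_j\in X_j, \tag{7}
$$

where the $b_l$ and $a_{lj}$ are rational polynomials of degree at most $F$. The given bound $R$ must now also hold for $\|\xi\|$. With no blocks, (7) includes quadratic optimization with $m$ quadratic constraints. With $z=\xi$, it includes the arrow-shaped problems of [6, Section 2.4] that have a fixed number of linking variables.

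We use the following theorem of Grigoriev and Pasechnik [14]. Let $\widetilde Q$ be a quadratic map with a fixed number of components and let $\Pi$ be a polynomial, both over $\mathbb Q$. Then one can compute an algebraic point in every connected component of the real zero set of $\Pi\circ\widetilde Q$, in time polynomial in the number of variables, $\deg\Pi$ and the coefficient lengths.

**Theorem 2.3.** *For fixed $m,r,F$, problem (7) with unimodal blocks of format at most $F$ can be solved in polynomial time.*

*Proof.* On the region given by the bound $R+1$, all coefficients and Lipschitz constants have bounds of polynomial bit size. Use these to choose $\delta$ and $B$. Repeat Lemma 2.2 with the parameter $(z,\mu)$ and sets $I$ of size $r+p+1$. In the proof of Theorem 2.1, minimize over $(\xi,w)$ and then hold $\xi$ fixed. The conclusion holds with $|J|\le2p+r$. Steps 1 and 2 above go through with $(z,\mu)$ in place of $\mu$.

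In Step 3, append $\|\xi\|^2$ to $z$ and require it to be at most $R^2$. Each test is then a formula in polynomials $P_i(y)$ in a fixed number of variables $y=(z,\mu,(w_j)_{j\in J})$, together with the requirement $z=Q(\xi)$.

List the realizable sign patterns of the $P_i$ that satisfy the formula. For such a pattern let $I_0$ index its zeros, and put

$$
\Pi(y,\tau)=\sum_{i\in I_0}P_i(y)^2+\Big(\tau\prod_{i\notin I_0}P_i(y)-1\Big)^2 .
$$

Substitute $z=Q(\xi)$ and apply [14]. All signs are constant on each component of the zero set, so the sample points include one with the required pattern if there is any. Recover the $w_j$ as before, and round $\xi$ finely enough to add at most $\epsilon/4$ to the violations. $\square$

### 2.3 The case of compact blocks

We now relate unimodality to hidden convexity. For compact sets, unimodality is closely related to Banchoff's two-piece property [3]. The step from connected sets of minimizers to exactness also appears in [10].

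**Theorem 2.4.** *For a nonempty compact block $X$ satisfying Assumption 1, the following are equivalent.*

*(i) $X$ is unimodal.*

*(ii) For $m=1$, $X_1=\dots=X_N=X$, and all $N$ and all real data, the convex relaxation of (1) has an optimal E-solution whenever it is feasible.*

*(iii) No linear function has exactly two global minimizers on $X$.*

*Proof.* (i) ⇒ (ii). The set of global minimizers of a linear function on $X$ is connected. Otherwise Lemma 2.1 would apply to disjoint compact neighborhoods of its two parts.

Let $Z\subseteq\mathbb R^2$ be the image of $X^N$ under the objective and the constraint function. An optimal solution of the relaxation gives a boundary point of $\operatorname{conv}Z$. A supporting line at that point meets $Z$ in the image of a product of connected sets, hence in a segment. This segment is also the intersection of the line with $\operatorname{conv}Z$. So the boundary point belongs to $Z$.

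(ii) ⇒ (iii). Suppose an affine function $u\ge0$ vanishes on $X$ exactly at $w'$ and $w''$. Take an affine function $t$ with $t(w')=0$ and $t(w'')=1$. The relaxation of $\min\{u-t:t\le1/2\}$ has optimal value $-1/2$. This requires $u=0$ and $t=1/2$, which no point of $X$ satisfies.

(iii) ⇒ (i). Suppose $\lambda$ has distinct strict local minimizers $w',w''$, with $\lambda^Tw'\le\lambda^Tw''$. Let $O$ be an open neighborhood of $w''$ in $X$ in which $w''$ is the only minimizer. Let $e\ge0$ be an affine function vanishing on $X$ only at $w''$. Put

$$
\tau=\max_{w\in X\setminus O}\frac{\lambda^T(w''-w)}{e(w)}\ge0,\qquad\lambda_0=\lambda+\tau\nabla e .
$$

The global minimizers of $\lambda_0^Tw$ are $w''$ and the points of a nonempty compact set $Y\subseteq X\setminus O$.

Choose disjoint open sets $O_1\ni w''$ and $O_2\supseteq Y$, with $e<\max_Ye$ on $O_1$. For all linear functions in a small open ball $U$ about $\lambda_0$, the minimizers lie in $O_1\cup O_2$. For small $\eta>0$, those of $\lambda_0+\eta\nabla e$ lie in $O_1$. Those of $\lambda_0-\eta\nabla e$ satisfy $e\ge\max_Ye$, and so lie in $O_2$.

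Let $\Gamma$ be the semialgebraic set of linear functions with more than one global minimizer. It has measure zero, and outside it the minimizer varies continuously. Hence $U\setminus\Gamma$ is disconnected. A semialgebraic set of codimension at least two cannot disconnect a ball. So $\Gamma$ contains a $C^1$ hypersurface $M$ on which $h(\nu)=\min_X\nu^Tw$ is $C^1$.

Fix $\bar\nu\in M$. For each of its minimizers $w$, the nonnegative function $\nu^Tw-h(\nu)$ vanishes at $\bar\nu$. Differentiating along $M$ shows that any two minimizers differ by a vector normal to $M$. They are therefore collinear, and by Assumption 1 there are exactly two. $\square$

**Example 2.2.** Compactness matters here. The block of $\min\{t^3:t^2\le1\}$, with $D=\mathbb R$, is unimodal. For $T\ge1$, put weight $T^{-2}$ on $t=-T$ and the remaining weight on $t=0$. This gives a feasible point of the relaxation with value $-T$, so the relaxation is unbounded.

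### 2.4 Application to polynomial optimization

Let $V$ be a finite-dimensional space of polynomials on $\mathbb R^d$ that contains all polynomials of degree at most two. Associate with $V$ a block with $D=\mathbb R^d$, whose functions include $\|x\|^2$ and, together with the affine functions, span $V$. Assumption 1 then holds.

**Theorem 2.5.** *This block is unimodal if and only if one of the following holds.*

*(a) All members of $V$ have degree at most three.*

*(b) $V$ is spanned by the polynomials of degree at most two and a single polynomial*

$$
\ell(x)q(x)+c(\ell(x)), \tag{8}
$$

*where $\ell$ is a linear form, $q$ is a positive semidefinite quadratic form, and $c$ is a univariate polynomial with $c'''\ge0$.*

*Proof.* Put $T_g(x,u)=\frac{d^3}{dt^3}g(x+tu)\big|_{t=0}$. We first show that unimodality is equivalent to the following property:

$$
\text{for all }g\in V\text{ and all }x,u,\text{ the function }t\mapsto T_g(x+tu,u)\text{ does not take both signs.} \tag{9}
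$$

If (9) holds, the derivative of $g$ along any line is convex or concave. It cannot have the signs $-,+,-,+$ in this order, as two strict local minimizers on the line would require.

If (9) fails, move $x$ to a point where the sign changes. After subtracting a quadratic and possibly negating $g$, we have $g(x+tu)=\gamma t^{2i}+O(t^{2i+1})$ with $\gamma>0$ and $i\ge2$. Subtract a quadratic that equals a small positive multiple of $t^2$ on this line. The restriction to the line now has a strict local minimizer on each side of $0$. Take small disjoint closed balls centered at these points, and add a large multiple of the squared distance to the line. On the boundary of each ball the function then exceeds its value at the center, and Lemma 2.1 applies.

Clearly (a) implies (9). So does (b), because for the polynomial (8)

$$
T_g(x,u)=\ell(u)\big(6q(u)+c'''(\ell(x))\ell(u)^2\big). \tag{10}
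$$

Conversely, assume (9), and let $g\in V$ have degree $e\ge4$. Write $T_g=SH$, where $S$ is the product of those irreducible real factors that take both signs and have odd multiplicity, each taken once. Choose the sign of $S$ so that $H\ge0$. All factors are homogeneous in $u$.

We claim that $S$ does not depend on $x$. Let $S_0$ be an irreducible factor of $S$. Since $S_0$ takes both signs, it divides every polynomial that vanishes on its real zeros [8, Theorem 4.5.1]. If $u^T\nabla_xS_0$ is not the zero polynomial, it is not divisible by $S_0$, having lower degree in $x$. Then at some real zero of $S_0$ neither $u^T\nabla_xS_0$ nor any other irreducible factor of $T_g$ vanishes. At that point $T_g(x+tu,u)$ changes sign, contrary to (9).

Hence $S(x+tu,u)=S(x,u)$. The part $S^*$ of $S$ of highest degree in $x$ has the same invariance, so $S^*(x,x)=S^*(0,x)$. Let $g_e$ be the leading form of $g$. Then $S^*$ divides $T_{g_e}$, and

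$$
T_{g_e}(x,x)=e(e-1)(e-2)g_e(x)\not\equiv0 .
$$

So $S^*(0,x)\not\equiv0$, and $S^*$ has degree zero in $x$. This proves the claim.

As $H\ge0$ has even degree in $u$, the degree of $S$ is one or three. Suppose it is three. Then $H=H(x)$ is nonconstant; choose $x$ with $\nu=\nabla H(x)\ne0$. The vector field $u\mapsto S(u)\nu=\nabla_xT_g(x,u)$ is the gradient in $u$ of $\frac14\frac{d^4}{dt^4}g(x+tu)|_{t=0}$. A gradient everywhere parallel to $\nu$ depends only on $\nu^Tu$. So $S$ is a multiple of $(\nu^Tu)^3$, although it has no repeated factor.

Thus $S$ is linear, and after a linear change of coordinates $S=u_1$. Write $x=(x_1,y)$ and $u=(u_1,v)$. Since $T_g=0$ when $u_1=0$,

$$
g=y^TA(x_1)y+b(x_1)^Ty+c_0(x_1)
$$

with $A$ symmetric. Differentiating gives

$$
H=6v^TA'v+3u_1\big(2y^TA''v+b''^Tv\big)+u_1^2\big(y^TA'''y+b'''^Ty+c_0'''\big)\ge0 .
$$

Put $u_1=1$ and $v=\sigma y$, and scale $y$ to infinity. The polynomial $a(x_1)=y^TA(x_1)y$ then satisfies $6a'\sigma^2+6a''\sigma+a'''\ge0$ for all $\sigma$. Hence $3(a'')^2\le2a'a'''$. If $a$ had degree $i\ge2$, the leading coefficients would give $3(i-1)\le2(i-2)$, which is false.

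So $A''=0$. Taking $v=0$ now gives $b'''=0$. Therefore $H=H_0(u)+u_1^2c_0'''(x_1)$ for a quadratic form $H_0$, and $c_0'''\ge0$. With $\gamma=\min c_0'''$, put $6q=H_0+\gamma u_1^2$ and $c'''=c_0'''-\gamma$. Both are nonnegative. By (10), $g$ differs from a polynomial (8) by a quadratic.

It remains to show that there is only one such polynomial, up to scaling and quadratics. Let $e\ge4$ now be the largest degree in $V$. The leading form of each member of degree $e$ is a multiple of $\ell^e$, with $\ell$ as in (8). A combination, with nonzero coefficients, of the $e$-th powers of two independent linear forms is not of this kind, since its Hessian has generic rank two. So all members of degree $e$ share the same $\ell$, up to scaling.

These members are dense in $V$. By (10), $T_g/\ell(u)$ is therefore a polynomial of constant sign for every $g\in V$. A linear space of functions of constant sign has dimension at most one, since otherwise one could prescribe the values $1$ and $-1$ at two suitable points. This gives (b). $\square$

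## 3 Application to Robust Optimization

Consider a system of uncertain linear constraints with fixed recourse. The uncertain vector $a\in\mathbb R^N$ lies in an intersection of $m$ axis-parallel ellipsoids,

$$
\mathcal A=\Big\{a:\sum_i\omega_{li}a_i^2\le1,\ l=1,\dots,m\Big\},
$$

with rational $\omega_{li}>0$. The separable decision rules of [6] use the same nonlinear functions as the uncertainty set, so here they are quadratic. We can go one degree higher and let the adjustable variables be

$$
v(a)=v^0+\sum_i\big(v^{i1}a_i+v^{i2}a_i^2+v^{i3}a_i^3\big). \tag{11}
$$

In a multi-stage problem one omits the terms that have not yet been observed.

Collect the nonadjustable variables and the coefficients in (11) in a vector $y$. The constraints take the form $g_\nu(y,a)\le0$, where $g_\nu$ is affine in $y$ and a separable cubic in $a$. A bound on the objective can be included among them. The robust counterpart is $\Psi(y)\le0$, where

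$$
\Psi(y)=\max_\nu\max_{a\in\mathcal A}g_\nu(y,a).
$$

**Theorem 3.1.** *For fixed $m$ and rational data, $\Psi$ can be evaluated at a rational point, and minimized over a rational box, to within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* Apply Theorem 2.2 to each inner maximization, with the blocks $\{(t,t^2,t^3):t\in\mathbb R\}$ and a tolerance $\epsilon'\le1$. The inequalities $a_i^2\le2/\omega_{1i}$ provide $R$. If $a$ is $\epsilon'$-feasible, then $a/(1+\epsilon')\in\mathcal A$. This rescaling changes $g_\nu$ by at most $\epsilon'$ times a number of polynomial bit size. So we can evaluate $\Psi$ to any accuracy in polynomial time.

The function $\Psi$ is convex. A convex function with such an evaluation oracle can be minimized over a box to within $\epsilon$ in polynomial time, by the ellipsoid method [15, Section 4.3]. $\square$

Remark 4.1 below shows that, for separable rules of degree four, evaluating $\Psi$ is NP-hard already for one ellipsoid.

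## 4 Hardness results

In this section $X$ is a fixed block defined over $\mathbb Q$, and all $X_j$ equal $X$. We reduce from Subset Sum: given positive integers $\sigma_1,\dots,\sigma_n$ and $b$, decide whether $\sum_i\sigma_it_i=b$ for some $t\in\{0,1\}^n$. Write $S=\sum_i\sigma_i$.

The difficulty is that the two local minimizers need not be global. A penalty that favors them may reward a block for moving somewhere else, and we cannot afford a separate constraint for each block.

**Theorem 4.1.** *If $X$ satisfies Assumption 1 and is not unimodal, then solving (1) is NP-hard for $m=4s+3$.*

*Proof.* Choose $\lambda$ with two strict local minimizers $w'\ne w''$, all three with algebraic coordinates. We may assume $\lambda\ne0$, since otherwise both points are isolated and any $\lambda$ will do.

*Step 1: a pair of blocks.* Let $Y=X\times X$, $y^0=(w',w'')$ and $y^1=(w'',w')$. Both points are strict local minimizers on $Y$ of

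$$
u(y)=(\lambda,\lambda)^T(y-y^0),
$$

with value zero. The line through them meets $Y$ nowhere else, because no three points of $X$ are collinear.

Complete $u$ to affine coordinates $(t,u,v)\in\mathbb R\times\mathbb R\times\mathbb R^{2s-2}$, with algebraic coefficients, in which $y^0=(0,0,0)$ and $y^1=(1,0,0)$. Use the maximum norm in these coordinates, and let $\delta(y)$ be the distance from $y$ to $\{y^0,y^1\}$. There are $\delta_0\in(0,1/2)$ and an integer $\kappa\ge1$ such that, for $y\in Y$ and $B\ge2$,

$$
\delta(y)\le\delta_0\ \Longrightarrow\ u(y)\ge\delta(y)^\kappa, \tag{12}
$$

$$
\|y\|\le B,\ \ \|(u(y),v(y))\|<B^{-\kappa}\ \Longrightarrow\ \delta(y)<\delta_0. \tag{13}
$$

Statement (12) is the Łojasiewicz inequality, with its constant absorbed into the exponent. For (13), consider the minimum of $\|(u,v)\|$ over $\{y\in Y:\|y\|\le B,\ \delta(y)\ge\delta_0\}$, truncated at $1$. It is positive by compactness, and it is a nonincreasing semialgebraic function of $B$. Hence it is at least $B^{-\kappa}$ for large enough $\kappa$.

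*Step 2: the constraints.* Use $N=2n$ blocks, grouped into pairs $y_i=(t_i,u_i,v_i)\in Y$. Subtracting a supporting affine function from $\phi$ gives a convex function with a unique minimizer, which grows at least linearly. So a rational affine function $\phi_0$ of $w=(x,f(x))$ satisfies $\phi_0(w)\ge\gamma\|x\|$ for some $\gamma>0$. Choose an integer $C\ge\phi_0(w')+\phi_0(w'')$ and impose

$$
\sum_{j=1}^{2n}\phi_0(w_j)\le Cn. \tag{14}
$$

As $f$ grows polynomially, every point violating (14) by at most $1$ has $\|w_j\|\le R$ and $\|y_i\|\le B$, for integers $R$ and $B\ge2$ that are polynomial in $n$. Put

$$
\theta=\frac1{5n^3B^{\kappa+1}},\qquad\eta=\Big(\frac{\theta^{n+1}}{4S}\Big)^\kappa .
$$

These numbers have polynomial bit size. Consider the $2s+1$ scalar equations

$$
\sum_i\theta^{\kappa i}u_i=0,\qquad\sum_ii\,\theta^{\kappa i}u_i=0,\qquad\sum_i\theta^iv_i=0,\qquad\sum_i\sigma_it_i=b. \tag{15}
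$$

A solution of Subset Sum gives a solution of (14) and (15) with all $y_i\in\{y^0,y^1\}$.

*Step 3: every pair is trapped.* Conversely, suppose that (14) holds to within $1$ and each equation in (15) holds to within $\eta$. We show by induction on $j$ that $\delta(y_j)<\delta_0$.

Assume this for all $i<j$, so that $u_i\ge0$ for these indices. Put $E=\theta^{\kappa(j+1)}\ge\eta$. Subtracting the second equation from $j$ times the first eliminates $u_j$, and gives

$$
\sum_{i<j}\theta^{\kappa i}u_i\le\sum_{i<j}(j-i)\theta^{\kappa i}u_i\le2n\eta+\sum_{i>j}(i-j)\theta^{\kappa i}|u_i|\le2n^2BE. \tag{16}
$$

The first equation now yields $\theta^{\kappa j}|u_j|\le\eta+2n^2BE+nBE$. Hence $|u_j|\le4n^2B\theta$.

For $i<j$, (12) and (16) give

$$
\theta^i\|v_i\|\le\theta^i\delta(y_i)\le(\theta^{\kappa i}u_i)^{1/\kappa}\le2n^2B\theta^{j+1}.
$$

For $i>j$ we have $\theta^i\|v_i\|\le B\theta^{j+1}$. Since $\eta\le\theta^{j+1}$, the third equation gives $\|v_j\|\le2n^3B\theta$. Thus

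$$
\|(u_j,v_j)\|\le4n^3B\theta<B^{-\kappa},
$$

and (13) completes the induction.

All $u_i$ are now nonnegative, so the first equation gives $\theta^{\kappa i}u_i\le\eta$. By (12), $\delta(y_i)\le1/(4S)$. Round each $t_i$ to $\hat t_i\in\{0,1\}$. Then $|\sum_i\sigma_i\hat t_i-b|\le1/4+\eta<1$, so $\hat t$ solves Subset Sum.

*Step 4: rational data.* Replace the affine functions in (15) by rational ones that differ from them by at most $\eta/3$ whenever all $\|y_i\|\le B$. Replace each equation by two inequalities that allow an error of $\eta/3$, and take $\epsilon=\eta/3$. Together with (14), this gives $4s+3$ inequalities of polynomial size.

If the Subset Sum instance is solvable, this system is feasible. If it is not, Step 3 shows that there is no $\epsilon$-feasible point. An algorithm solving (1) distinguishes the two cases. $\square$

**Theorem 4.2.** *If $X$ is compact, satisfies Assumption 1 and is not unimodal, then solving (1) is NP-hard for $m=1$.*

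*Proof.* By Theorem 2.4, some affine function $u\ge0$ has exactly two zeros on $X$. Let $t$ be an affine function with values $0$ and $1$ at these zeros. Both can be chosen with algebraic coefficients. The Łojasiewicz inequality gives $\operatorname{dist}(t,\{0,1\})^\kappa\le Cu$ on $X$. Put $M=C(4S)^\kappa$ and

$$
G_1=\sum_i\sigma_it(w_i),\qquad G_0=M\sum_iu(w_i)-G_1 .
$$

Replace $G_0$ and $G_1$ by rational affine functions within $1/16$ of them on $X^n$. Minimize the first subject to the second being at most $b+1/16$, with $\epsilon=1/16$.

If the Subset Sum instance is solvable, the point returned has $G_0\le-b+1/4$ and $G_1\le b+1/4$. Then $|G_1-b|\le1/4$ and $M\sum_iu(w_i)\le1/2$. Each $t(w_i)$ is therefore within $1/(4S)$ of $\{0,1\}$, and rounding gives a solution of Subset Sum. Checking the rounded point thus decides the instance. $\square$

**Remark 4.1.** The same standard penalty argument applies to

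$$
\min\Big\{\sum_i\big(Ma_i^2(1-a_i)^2-\sigma_ia_i^2\big):\sum_i\sigma_ia_i^2\le b\Big\},\qquad M=(12S)^2 .
$$

The value is $-b$ if the instance is solvable. If the value is at most $-b+1/4$, then at a minimizer $\sum_i\sigma_ia_i^2\ge b-1/4$ and each $a_i^2$ is within $1/(4S)$ of $\{0,1\}$. The instance is then solvable. This proves the statement on quartic decision rules in Section 3.

Theorems 2.2, 2.4, 4.1 and 4.2 combine as follows.

**Corollary 4.1.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $X$ be a nonempty block over $\mathbb Q$ satisfying Assumption 1. Problem (1) with copies of $X$ is solvable in polynomial time for every fixed $m$ if and only if $X$ is unimodal. If $X$ is compact, this is also equivalent to polynomial solvability for $m=1$, and to the existence of an optimal E-solution for every feasible relaxation with $m=1$.*

Unimodality is a first-order property, so there is an algorithm that decides on which side a given block lies. Table 1 collects the results.

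| Blocks | Condition | Conclusion | Theorems |
|---|---|---|---|
| Bounded format, possibly all different | Unimodal | Polynomial for each fixed $m$ | 2.2, 2.3 |
| Fixed block with Assumption 1 | Not unimodal | NP-hard for $m=4s+3$ | 4.1 |
| Fixed compact block with Assumption 1 | Relaxation always exact for $m=1$ | Polynomial for each fixed $m$ | 2.2, 2.4 |
| | Otherwise | NP-hard for $m=1$ | 2.4, 4.2 |
| Fixed space of polynomials on $\mathbb R^d$ with a rational basis, containing the quadratics | Degree at most three, or one additional polynomial (8) | Polynomial for each fixed $m$ | 2.2, 2.5 |
| | Otherwise | NP-hard for some fixed $m$ | 2.5, 4.1 |

Table 1: Complexity of solving (1) in the sense of Definition 2.2.

**Remark 4.2.** The exponent in Theorem 2.2 grows quickly with $m$ and $F$, and we do not propose the algorithm for practical use. The reductions prove NP-hardness in the ordinary sense, not the strong sense. We have not classified the non-unimodal blocks that violate Assumption 1. Functions that are not semialgebraic, such as the exponentials and entropies considered in [6], are not covered.
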